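\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{An exact, nearly linear time method for $\ell_1$-penalized least squares with injective, totally unimodular operators of bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the number of real arithmetic operations needed to solve an $\ell_1$-penalized least squares problem with $n$ unknowns exactly. The operator is assumed to be injective and, after a change of variables, of bounded treewidth. Let $\kappa$ bound the condition number of the Hessian. If the transformed system is totally unimodular up to row scaling, a randomized Newton-type method returns the exact minimizer after an expected number of $n(\log n\kappa)^{O(1)}$ operations, where the exponent depends on the treewidth. The bound is independent of the data, of the regularization parameters and of the distance of the solution to the kinks of the penalty. In particular, an image degraded by an injective horizontal motion blur, whose length is bounded or a fixed fraction of the image width, has an $\ell_1$-Tikhonov minimizer that can be computed exactly with polylogarithmic expected work per pixel. Without total unimodularity, a deterministic variant needs $O(\kappa^3n\log^3(n\kappa))$ operations.
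\end{abstract}

\section{Introduction}
The subject of this paper is the exact solution of
\begin{equation}\label{eq:l1}
\min_{u\in\R^n} g(u)+\sum_{i=1}^n w_i|u_i|,\qquad g(u):=\tfrac12\|Ku-f\|^2,
\end{equation}
with an injective matrix $K$ and weights $w_i\ge0$. In inverse problems, \eqref{eq:l1} is Tikhonov regularization with a sparsity constraint. Its minimizer $u^*$ solves a piecewise affine equation built from soft thresholding. Once the correct affine piece is known for every component, one linear system yields $u^*$. This is why semismooth Newton methods \cite{GL}, started near the solution, terminate with $u^*$ itself.

Hans and Raasch globalized these methods in \cite{HR1}. In \cite{HR2}, following Pang \cite{Pang}, they collected a set of doubtful indices in a linear complementarity problem and proved global convergence with no condition on the accumulation points. Their main example is the removal of horizontal motion blur. There they observe that the complementarity problems remain small, and they argue that these do not dominate the cost. No bound on the cost is given. This raises the question whether $u^*$ can be computed exactly, for all data, at essentially the price of one sparse direct solve.

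The known general techniques do not achieve this. Homotopy methods can need exponentially many steps \cite{MY}, and the iteration counts of active set methods can grow with the dimension \cite{PH}. Highly accurate approximations are available in nearly or almost linear time for problems of small treewidth \cite{DLY} and for convex network flows \cite{CKL}. To read off the exact solution, however, the error must fall below the distance to the nearest kink. For real data this distance is arbitrarily small. For rational data, the usual lower bounds are exponentially small in $n$, which makes the cost quadratic. Variable fixing in the manner of Tardos \cite{Ta,DNV} removes the dependence on the data, but it may call the approximate solver on the order of $n$ times, and the cost is again at least quadratic.

For quadratic flows on $m$ arcs, there are exact algorithms with $O(m^4\log m)$ operations in general \cite{Ve} and with a quadratic bound on series-parallel networks \cite{Tam}. Tridiagonal complementarity problems are treated in \cite{GS}. The nearly linear exact methods known to us concern problems in which a single scalar passes from one part to the next, such as total variation denoising on chains and trees \cite{Jo,KPR} and first-order spike deconvolution \cite{FZP}.

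Here we obtain nearly linear exact methods for any bounded number of coupling variables, provided that the injective operator is either totally unimodular or well conditioned (Theorem~\ref{th:main}). The first case covers motion blur, whose condition number grows with $n$. As in \cite{HR2}, we treat most indices linearly and keep a set of undecided ones. The outer iteration is of Tardos type and removes kinks in the order of their distance to the solution. Our main contribution is to solve each of its subproblems at a cost nearly proportional to the number of indices that matter at the current distance, instead of $n$. To this end, we attach to every node of an elimination tree a small table that approximates the nonlinear response of its subtree. We then refine the tree adaptively, with the marking strategy of D\"orfler \cite{Do} and the counting argument of Stevenson \cite{St} from adaptive finite elements.

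The proofs apply to the more general problem
\begin{equation}\label{eq:min}
\min_{u\in\R^n} g(u)+\sum_{i=1}^n\varphi_i(u_i),
\end{equation}
where each $\varphi_i$ is proper, closed and convex, and the graph of $\partial\varphi_i$ is a given polygonal line with at most $p$ corners. This includes \eqref{eq:l1}, sign constraints and box constraints. Conditions (A1) and (A2) below are always in force. Condition (A3) is used only where stated.

\begin{assumption}\label{ass}
\begin{enumerate}[label=(A\arabic*)]
\item $K$ has $n\ge2$ columns and $O(n)$ rows. Constants $0<c_1\le c_2$ with $c_1I\preceq K^\top K\preceq c_2I$ are known. We put $\kappa:=c_2/c_1$.
\item $K$ is given by an invertible matrix $B$ and by $A:=KB$. Call two columns adjacent if some row of $A$ or $B$ is nonzero in both. A tree decomposition of this graph, of width at most $\tau$ and with $O(n)$ bags, is given.
\item The matrix $\binom AB$ becomes totally unimodular when the rows of $A$ are multiplied by suitable positive numbers.
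\end{enumerate}
\end{assumption}

We regard $\tau$ and $p$ as constants and write $\widetilde O(x)$ for $O(x\log^c(n\kappa))$ with a constant $c$ depending on them. Arithmetic operations, square roots and comparisons of real numbers have unit cost. Unmarked norms are Euclidean.

Section~\ref{sec:method} introduces the method and its data structures. Section~\ref{sec:complexity} bounds its cost. Section~\ref{sec:appl} applies the result to deblurring, deconvolution and nonlinear networks.

\section{A Newton method with kink removal and its feasibility}\label{sec:method}

\subsection{The outer iteration}
After dividing the objective by $c_2$, we have $\kappa^{-1}I\preceq M:=K^\top K\preceq I$. The proximal map $P_i:=(I+\partial\varphi_i)^{-1}$ is continuous and piecewise affine, with slopes in $[0,1]$ and at most $p$ kinks. Conversely, every such function is a proximal map. A piece of slope $\theta>0$ corresponds to a quadratic piece of $\varphi_i$ with second derivative $1/\theta-1$.

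We call a family $P=(P_i)_i$ of such functions a \emph{model}. Its minimizer is $u=P(s)$, where $s=u-\nabla g(u)$ is the fixed point of the contraction $s\mapsto(I-M)P(s)+K^\top f$. We denote the pair belonging to \eqref{eq:min} by $(u^*,s^*)$.

\begin{lemma}\label{le:pert}
If $(u,s)$ and $(u',s')$ belong to the models $P$ and $P'$, then
\[
\|s'-s\|\le\|u'-u\|\le\kappa\|P'(s)-P(s)\|.
\]
\end{lemma}
\begin{proof}
Combine $\|s'-s\|\le(1-1/\kappa)\|u'-u\|$ with $\|u'-u\|\le\|s'-s\|+\|P'(s)-P(s)\|$.
\end{proof}

The method repeatedly removes kinks from $P$ without changing $P(s^*)$. Let $U$ be the set of \emph{undecided} indices, for which $P_i$ still has a kink. For $i\in U$, let $t_i$ be the leftmost kink and $t_i+l_i$ the rightmost one, and put $x_i:=P_i(t_i)$. Let $\mu_i$ be the largest distance of $s_i^*$ to a kink of $P_i$, and let $\mu:=\max_{i\in U}\mu_i$, with $\mu:=0$ if $U$ is empty.

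The \emph{Newton model} $P^0$ treats all undecided indices as active. That is, $P_i^0(s):=x_i+s-t_i$ for $i\in U$, and $P^0_i:=P_i$ otherwise. Its solution $(u^0,s^0)$ is given by a linear system. We define
\[
o_i:=u_i^0-x_i=s_i^0-t_i\quad(i\in U),\qquad r:=\Big(\sum_{i\in U}(o_i^2+l_i^2)\Big)^{1/2}.
\]

\begin{lemma}\label{le:scale}
We have $\|s^0-s^*\|\le\|u^0-u^*\|\le\kappa r$, $\ \mu\le3\kappa r$ and $r\le4\kappa\sqrt n\,\mu$.
\end{lemma}
\begin{proof}
For $i\in U$ we have $|P_i^0(s)-P_i(s)|\le|s-t_i|$. Lemma~\ref{le:pert} at $s^0$ gives the first claim, and hence $\mu_i\le\kappa r+|o_i|+l_i\le3\kappa r$. Lemma~\ref{le:pert} at $s^*$ gives $\|s^0-s^*\|\le\kappa\sqrt n\mu$. Thus $\|o\|\le(\kappa+1)\sqrt n\mu$, while $\|l\|\le2\sqrt n\mu$.
\end{proof}

We use the parameters
\begin{equation}\label{eq:par}
\delta:=\frac1{96\kappa^2n},\qquad \alpha:=(2n\kappa)^{-c_0}\le\frac{\delta}{16\kappa n},\qquad R:=3\kappa\delta r,
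\end{equation}
where the large integer constant $c_0$ is fixed in Lemma~\ref{le:eta}. An \emph{estimate} is a vector $\hat s$ with $\|\hat s-s^*\|\le R$. It will only be represented implicitly. An index $i\in U$ is \emph{wide} if $l_i>\alpha r$, and \emph{significant} if $\mu_i>\alpha r/2$. Wide indices are significant. The number of significant indices, which the method does not know, is denoted by $k$.

\begin{algorithm}[ht]
\caption{Newton method with kink removal}\label{alg:outer}
\begin{algorithmic}
\WHILE{$r>0$}
\STATE Compute an estimate $\hat s$.
\FOR{all $i\in U$ that are wide or satisfy $|\hat s_i-t_i|>2R$}
\STATE Keep $P_i$ on $[\hat s_i-R,\hat s_i+R]$ and continue it to $\R$ without further kinks.
\ENDFOR
\STATE Update $U$, the Newton model and $r$.
\ENDWHILE
\STATE Return $u^0$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:outer}
Algorithm~\ref{alg:outer} terminates with $u^*$. In every pass, $k\ge1$ and only significant indices are modified. The sum of $k$ over all passes is $O(n\log(n\kappa))$.
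\end{lemma}
\begin{proof}
Since $|s_i^*-\hat s_i|\le R$, the modifications preserve $P(s^*)$ and hence $(u^*,s^*)$. If $|\hat s_i-t_i|>2R$, then $\mu_i>R$, so $i$ is significant. An index with $\mu_i=\mu$ is significant by Lemma~\ref{le:scale}.

After the pass, a selected index is decided or has $\mu_i\le2R$. Every other index in $U$ has $\mu_i\le3R+\alpha r\le4R$. By Lemma~\ref{le:scale} and \eqref{eq:par}, $4R\le\mu/2$, so each pass at least halves $\mu$. Whenever $i$ is significant, we have $\mu_i\le\mu\le6\kappa\mu_i/\alpha$. As long as $P_i$ is unchanged, $\mu_i$ is constant, so this happens in $O(\log(\kappa/\alpha))$ passes. Each $P_i$ changes at most $p$ times. This bounds the sum of $k$ and the number of passes. Finally, $r=0$ implies $u^0=u^*$.
\end{proof}

It therefore suffices to carry out one pass at a cost nearly proportional to $k$.

\subsection{Elimination on a cluster tree}
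We pass to the variables $z=B^{-1}u$. By \emph{rows} we mean the rows $a_e$ of $A$ and $b_i$ of $B$, and we identify the index $i$ with the row $b_i$.

A tree decomposition of width $\tau$ can be converted in linear time into a binary one of width at most $3\tau+2$ and depth $O(\log n)$ \cite{BH}. Attach every row to a bag containing its support, and arrange the rows of each bag in a balanced binary tree. This gives a binary tree with $D=O(\log n)$ levels whose leaves are the rows. A \emph{cluster} $C$ is the set of rows below a node. Its variables are those occurring in its rows. Its \emph{boundary} $\partial C$ consists of those that also occur in a row outside $C$. The boundary lies in one bag, so $|\partial C|\le\bar\tau:=3\tau+3$. The \emph{trace} of a vector on $C$ is its restriction to $\partial C$.

Consider a model all of whose components are affine. Its objective has one term per row. The term of $b_i$ is either a quadratic in $b_i\cdot z$ with second derivative $\sigma_i\ge0$, or a constraint that fixes $b_i\cdot z$. Let $\cV_C$ be the space of vectors $d$ in the variables of $C$ with $b_i\cdot d=0$ for all fixed $i\in C$, and put
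\[
\|d\|_C^2:=\sum_{a_e\in C}(a_e\cdot d)^2+\sum_{i\in C\text{ not fixed}}\sigma_i(b_i\cdot d)^2 .
\]
For the root we write $\cV$ and $\|\cdot\|_E$. By (A1),
\begin{equation}\label{eq:coerc}
\|Bd\|^2\le\kappa\|d\|_E^2 .
\end{equation}
The elements of $\cV_C$ with zero trace, extended by zero, form a subspace $\cV_C^0$ of $\cV$. An element of $\cV_C$ orthogonal to $\cV_C^0$ is called \emph{harmonic} in $C$. It is then harmonic in the children of $C$ as well.

Let $X_C$ be the space of traces of $\cV_C$. Each $\xi\in X_C$ has a unique harmonic extension $H_C\xi$, and we put $Q_C(\xi):=\|H_C\xi\|_C^2$. Likewise, let $Z_C(\xi)$ minimize the terms of the objective in $C$ for a given feasible trace $\xi$. The map $Z_C$ is affine with linear part $H_C$.

If $C$ has children $C_1,C_2$, let $\cW_C$ be the orthogonal complement of $\cV^0_{C_1}\oplus\cV^0_{C_2}$ in $\cV_C^0$. For a leaf, let $\cW_C:=\cV_C^0$. Let $\cO$ be a set of \emph{opened} clusters that contains the ancestors of each of its members. Its \emph{frontier} $\cF$ consists of the maximal clusters outside $\cO$. We have the orthogonal decomposition
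\begin{equation}\label{eq:split}
\cV=\bigoplus_{C\in\cO}\cW_C\ \oplus\ \bigoplus_{C\in\cF}\cV_C^0 .
\end{equation}
The next lemma is a dynamic form of nested dissection \cite{Ge}.

\begin{lemma}\label{le:elim}
For an affine model, each cluster has a record of $O(1)$ numbers with the following properties. It is computed in $O(1)$ operations from the records of the children, or from the row in the case of a leaf.
\begin{enumerate}[label=(\roman*)]
\item The record contains $X_C$ and $Q_C$. It contains an orthonormal basis of $\cW_C$ and the map $Z_C$, both represented by traces on the children (explicitly for a leaf). If every row carries a quadratic polynomial in its variables, the record can contain their sum over $C$, evaluated at $Z_C(\xi)$ or $H_C\xi$, as a polynomial in $\xi$.
\item Let $z$ be given by its traces on $\cO\cup\cF$ and its values on the opened leaves, and suppose that $z=Z_C(z|_{\partial C})$ on every $C\in\cF$. Put
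\[
s:=Bz-\nabla g(Bz),\qquad S_C:=\sum_{i\in U\cap C}(s_i-t_i)^2 .
\]
After $O(|\cO|+1)$ operations, one can descend from the root and evaluate $S_C$ in $O(1)$ operations per visited cluster. At a leaf $b_i$ one also obtains $s_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Store the minimum of the terms in $C$ as a function of the trace. It is a quadratic polynomial on an affine subspace. It is obtained by adding the functions of the children and minimizing over the $O(1)$ variables in $(\partial C_1\cup\partial C_2)\setminus\partial C$. This yields $X_C$, $Q_C$ and $Z_C$. The elements of $\cW_C$ are the vectors with zero trace that are harmonic in both children, and their squared norm is $Q_{C_1}+Q_{C_2}$. Sums of polynomials are propagated by substitution.

(ii) The vector $y:=-\nabla g(Bz)$ satisfies
\[
\sum_iy_ib_i+\sum_e(a_e\cdot z-f_e)a_e=0 .
\]
Hence the partial sum $\pi_C$ over the rows in $C$ is supported on $\partial C$. Let $\Pi_C$ be the affine space of all vectors supported on $\partial C$ that have the form of this partial sum, with arbitrary coefficients in place of the $y_i$. Then $\Pi_C=(\Pi_{C_1}+\Pi_{C_2})\cap\R^{\partial C}$. Each element of $\Pi_C$ splits uniquely in this way, because the $b_i$ are linearly independent.

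For $z=Z_C(\xi)$, the pairs $(\xi,\pi)$ with $\pi\in\Pi_C$ form an affine space. The pairs of the children are affine functions of the pair of $C$, and at a leaf $b_i$ the pair determines $s_i=b_i\cdot z+y_i$. So $S_C$ is a quadratic polynomial in the pair. Store the space, these functions and this polynomial. Given $z$, read off $\Pi_C$ on $\cF$, compute $\Pi_C$ upwards through $\cO$, and split $\pi_{\rm root}=0$ downwards. This gives the pairs on $\cF$ and the $s_i$ on the opened leaves. For the other opened clusters, $S_C$ follows by summation.
\end{proof}

All records are built in $O(n)$ operations, and changing one row costs $O(\log n)$. From now on, the notation above refers to the Newton model, and $z^0:=B^{-1}u^0$. We also store $\sum l_i^2$ and $\max l_i$ for every cluster. Then $r$ is available at the root, and the wide indices can be listed in $O(k\log n)$ operations.

\subsection{Tables for totally unimodular operators}
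In this subsection we assume (A3). For $i\in U$, let $\theta_i^-$ and $\theta_i^+$ be the slopes of the first and last piece of $P_i$, and define
\[
c_i^\pm:=\Big(\frac1{(1-\alpha)\theta_i^\pm+\alpha}-1\Big)^{1/2}\le\alpha^{-1/2},\qquad\psi_i(v):=\max\{c_i^+v,-c_i^-v\}.
\]
For $\xi\in X_C$, put
\begin{align*}
N_C(\xi)^2&:=\min_{e\in\cV_C^0}\ \|e\|_C^2+\sum_{i\in U\cap C}\psi_i\big(b_i\cdot(H_C\xi+e)\big)^2,\\
F_C(\xi)^2&:=Q_C(\xi)+N_C(\xi)^2=\min_{d\in\cV_C,\ d|_{\partial C}=\xi}\ \|d\|_C^2+\sum_{i\in U\cap C}\psi_i(b_i\cdot d)^2 .
\end{align*}
Both $N_C$ and $F_C$ are nonnegative and sublinear. They can be much larger at $-\xi$ than at $\xi$, so no single quadratic form approximates them well. Instead we use conformal decompositions \cite{Ro}. A \emph{pattern} is a nonzero vector in $X_C\cap\{0,\pm1\}^{\partial C}$.

\begin{lemma}\label{le:conf}
Every $\xi\in X_C$ is a combination $\sum_q\lambda_qq$ of patterns with $\lambda_q\ge0$ and $\sum_q\lambda_q\|q\|_1=\|\xi\|_1$, such that
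\begin{equation}\label{eq:mono}
F_C\Big(\sum_q\lambda_q'q\Big)\le F_C(\xi)\qquad\text{whenever }0\le\lambda'\le\lambda .
\end{equation}
Moreover, $N_C(\xi)\le\sqrt{n/\alpha}\,\|\xi\|_1$.
\end{lemma}
\begin{proof}
Let $d\in\cV_C$. Consider the vectors on which every coordinate and every row of $C$ either vanishes or has the same sign as on $d$. They form a pointed polyhedral cone in $\cV_C$. Appending an identity matrix preserves total unimodularity. By Cramer's rule, each extreme ray therefore has a generator $d^j$ whose coordinates and products $b_i\cdot d^j$ lie in $\{0,\pm1\}$. Write $d=\sum_j\beta_jd^j$ with $\beta_j\ge0$. Decreasing the $\beta_j$ towards zero moves the value of every row towards zero without changing its sign.

Apply this to a minimizer $d$ in the definition of $F_C(\xi)$, and let $\lambda_q$ be the sum of the $\beta_j$ for which $d^j$ has trace $q$. This proves the first statement.

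Now apply it to $d=H_C\xi$. Dropping the $d^j$ with zero trace does not increase $\|d\|_C$. By uniqueness of the harmonic extension, it does not change $d$. The remaining $\beta_j$ sum to at most $\|\xi\|_1$, so $|b_i\cdot H_C\xi|\le\|\xi\|_1$. The choice $e=0$ gives the bound on $N_C$.
\end{proof}

We fix $\varepsilon:=10^{-4}$. As in approximation schemes for dynamic programs \cite{HKL}, we compress the value functions at every level of the tree.

\begin{lemma}\label{le:table}
Each cluster has a table of $\widetilde O(1)$ vectors $\gamma\in X_C$ with $\|\gamma\|_1=1$ and values $\nu_\gamma\ge N_C(\gamma)$, such that every $\xi\in X_C$ has a representation
\begin{equation}\label{eq:table}
\xi=\sum_\gamma\lambda_\gamma\gamma,\quad\lambda\ge0,\quad\sum_\gamma\lambda_\gamma=\|\xi\|_1,\quad\sum_\gamma\lambda_\gamma\nu_\gamma\le N_C(\xi)+\varepsilon F_C(\xi).
\end{equation}
The table is computed in $\widetilde O(1)$ operations from those of the children.
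\end{lemma}
\begin{proof}
Put $\varepsilon_0:=\varepsilon/D$ and $m_0:=3^{\bar\tau}$. We show that tables of accuracy $\varepsilon'\le\varepsilon$ for the children give a table of accuracy $\varepsilon'+\varepsilon_0$ for $C$. We drop the index $C$.

We first construct a computable, positively homogeneous function $N'$ with $N\le N'\le N+\varepsilon'F$. For a leaf, take $N'=N$ and $\varepsilon'=0$. Otherwise, for $\omega\in\cW_C$, let $\xi_1,\xi_2$ be the traces of $H_C\xi+\omega$ on the children. By orthogonality,
\begin{equation}\label{eq:rec}
N(\xi)^2=\min_{\omega\in\cW_C}\|\omega\|_E^2+N_{C_1}(\xi_1)^2+N_{C_2}(\xi_2)^2 ,
\end{equation}
and $F_{C_1}(\xi_1)^2+F_{C_2}(\xi_2)^2=F(\xi)^2$ at the minimizer. Define $N'$ by \eqref{eq:rec}, with $N_{C_j}(\xi_j)$ replaced by the least cost $\sum\lambda_\gamma\nu_\gamma$ of a nonnegative representation of $\xi_j$ in the table of $C_j$. Sublinearity gives $N'\ge N$, and the triangle inequality gives $N'\le N+\varepsilon'F$. The least cost is attained with at most $\bar\tau$ table entries. Hence $N'(\xi)$ can be evaluated exactly by solving $\widetilde O(1)$ convex quadratic programs of constant size.

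Let $F':=(Q+N'^2)^{1/2}$, so that $F\le F'\le2F$. The table of $C$ consists of all patterns and all nonzero vectors
\[
\sum_{q:\,F'(q)>0}j_q\frac q{F'(q)},\qquad j_q\in\mathbb Z,\quad0\le j_q\le16m_0/\varepsilon_0^2,
\]
normalized in $\ell_1$, with values $\nu_\gamma:=N'(\gamma)$.

Decompose $\xi$ as in Lemma~\ref{le:conf}. By \eqref{eq:mono}, $\lambda_qF'(q)\le2F(\xi)$. If $F(\xi)=0$, this decomposition has cost zero. Otherwise put $h:=\varepsilon_0^2F(\xi)/(8m_0)$ and round each $\lambda_q$ down to a multiple $\lambda_q'$ of $h/F'(q)$, with $\lambda'_q:=0$ if $F'(q)=0$. Then $\xi':=\sum\lambda_q'q$ is zero or a positive multiple of a table entry, and $\sum(\lambda_q-\lambda_q')F'(q)\le m_0h$. Since $Q^{1/2}$ is a seminorm bounded by $F$, it follows that $Q(\xi)-Q(\xi')\le2m_0hF(\xi)$. With \eqref{eq:mono} we obtain
\[
N(\xi')^2=F(\xi')^2-Q(\xi')\le N(\xi)^2+\tfrac14\varepsilon_0^2F(\xi)^2 .
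\]
So the representation $\xi=\xi'+\sum(\lambda_q-\lambda_q')q$ costs at most
\[
N(\xi')+\varepsilon'F(\xi')+m_0h\le N(\xi)+(\varepsilon'+\varepsilon_0)F(\xi).
\]
All its terms agree in sign with $\xi$, so their $\ell_1$-norms add up to $\|\xi\|_1$.
\end{proof}

The tables do not depend on $r$ or on the offsets $o_i$. After a change of one $P_i$, they are updated in $\widetilde O(1)$ operations.

\section{Finite termination and complexity}\label{sec:complexity}
We give two ways of computing an estimate and then prove the main theorem.

\subsection{Estimates by adaptive refinement}\label{sec:afem}
In this subsection we assume (A3) and consider one pass of Algorithm~\ref{alg:outer}.

We first smooth the undecided penalties. For wide $i$, let $\bar P_i:=P_i$. For the other $i\in U$, let $\bar P_i$ agree with $P_i$ to the left of $t_i$ and have slope $\theta_i^+$ to the right, so that $|\bar P_i-P_i|\le l_i\le\alpha r$. Put $\tilde P_i:=(1-\alpha)\bar P_i+\alpha P_i^0$ on $U$ and $\tilde P_i:=P_i$ elsewhere. By Lemmas~\ref{le:pert} and~\ref{le:scale}, the solution of this model satisfies
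\begin{equation}\label{eq:smooth}
\|\tilde s-s^*\|\le\|\tilde u-u^*\|\le4\kappa^2\sqrt n\,\alpha r\le\kappa\delta r .
\end{equation}
Write $\tilde u=B(z^0+\tilde d)$. Subtracting the Newton model from the smoothed one shows that $\tilde d$ minimizes
\[
\Psi(d):=\|d\|_E^2+\sum_{i\in U}\chi_i(b_i\cdot d+o_i),\qquad d\in\cV.
\]
Here $\chi_i(v):=2\big(\tilde\varphi_i(x_i+v)-\tilde\varphi_i(x_i)-(t_i-x_i)v\big)$, and $\tilde\varphi_i$ has the proximal map $\tilde P_i$. Each $\chi_i$ is convex, continuously differentiable and piecewise quadratic, with $0\le\chi_i(v)\le v^2/\alpha$. If $i$ is not wide, then $\chi_i=\psi_i^2$.

We only use sets $\cO$ that contain all wide leaves. For a cluster without wide indices, let $\tilde N_C(\xi)$ be defined like $N_C(\xi)$, with $o_i$ added to the argument of $\psi_i$. For $\zeta\in X_C$ and $h=H_C\zeta$, put
\[
G_C(\zeta)=G_C(h):=\sum_{i\in U\cap C}(b_i\cdot h+o_i)^2+\alpha^2\sum_{\text{rows }a\in C}\big\|h|_{\operatorname{supp}a}\big\|^2 .
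\]
This polynomial is provided by Lemma~\ref{le:elim}(i), and $G_C(\zeta)\ge\alpha^2\|\zeta\|^2$. Since $\psi_i$ has Lipschitz constant at most $\alpha^{-1/2}$,
\begin{equation}\label{eq:shift}
|\tilde N_C(\xi)-N_C(\xi-\zeta)|\le\sqrt{G_C(\zeta)/\alpha}.
\end{equation}
Let $\tilde\xi_C$ be the trace of $\tilde d$ and $\Lambda:=(2+\sqrt{\bar\tau+1})/(\varepsilon\sqrt\alpha)$. We define
\begin{gather*}
\varrho_C(\xi)^2:=\min_{\zeta\in X_C}Q_C(\xi-\zeta)+\Lambda^2G_C(\zeta),\\
\eta_C^2:=\tilde N_C(\tilde\xi_C)^2+\varrho_C(\tilde\xi_C)^2,\qquad\eta^2:=\sum_{C\in\cF}\eta_C^2 .
\end{gather*}
The indicator $\eta_C$ is small when, inside $C$, the solution is nearly harmonic and all undecided indices are close to their kinks.

\begin{lemma}\label{le:eta}
If $c_0$ in \eqref{eq:par} is large enough, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $\eta_{C_1}^2+\eta_{C_2}^2\le\eta_C^2$ for the children $C_1,C_2$ of $C$.
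\item $\eta^2\le(\alpha^{-1}+\Lambda^2)r^2$.
\item The clusters in $\cF$ without significant indices contribute at most $(\delta r/10)^2$ to $\eta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $v_i:=b_i\cdot\tilde d+o_i=\tilde u_i-x_i$, and let $\tilde e_C$ be the component of $\tilde d$ in $\cV_C^0$. By optimality of $\tilde d$, this component attains the minimum in $\tilde N_C(\tilde\xi_C)$. Hence
\begin{equation}\label{eq:eta}
\eta_C^2=\sum_{i\in U\cap C}\psi_i(v_i)^2+\min_{h\text{ harmonic in }C}\Big(\|\tilde d-h\|_C^2+\Lambda^2G_C(h)\Big).
\end{equation}
Restricting $h$ to the children gives (i). Taking $h=0$ gives $\eta^2\le\Psi(\tilde d)+\Lambda^2r^2$, and $\Psi(\tilde d)\le\Psi(0)\le r^2/\alpha$ proves (ii).

For (iii), let $\Gamma$ stand for factors of the form $(2n\kappa)^{O(1)}$ whose exponent does not depend on $c_0$. Let $C$ contain no significant index. By \eqref{eq:smooth}, $|\tilde s_i-t_i|\le\Gamma\alpha r$ for $i\in U\cap C$. The numbers $v_i$ and $\chi_i'(v_i)/2$ have the same sign and sum to $\tilde s_i-t_i$. So both are at most $\Gamma\alpha r$ in modulus, and their product is $\psi_i(v_i)^2$. The optimality condition in the direction $\tilde e_C$ reads
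\[
\|\tilde e_C\|_E^2=-\tfrac12\sum_{i\in U\cap C}\chi_i'(v_i)\,b_i\cdot\tilde e_C .
\]
With \eqref{eq:coerc}, this gives $\|\tilde e_C\|_E\le\Gamma\alpha r$.

By (A3), $B^{-1}$ has entries in $\{0,\pm1\}$. Thus $\|\tilde e_C\|\le\Gamma\alpha r$ and $\|\tilde d\|\le n\|\tilde u-u^0\|\le\Gamma r$. For $h=\tilde d-\tilde e_C$ we obtain $G_C(h)\le\Gamma\alpha^2r^2$. Since $\Lambda^2=O(1/\alpha)$, equation \eqref{eq:eta} yields $\eta_C^2\le\Gamma\alpha r^2$. There are $O(n)$ clusters, so (iii) holds for large $c_0$.
\end{proof}

We now set up a coarse problem for a given set $\cO$. Write $G_C/\alpha$ as a sum of at most $\bar\tau+1$ squares of affine functions, and let $L_C$ be the sum of the absolute values of these functions. Then
\[
\sqrt{G_C/\alpha}\le L_C\le\sqrt{(\bar\tau+1)G_C/\alpha}.
\]
The unknowns are $\omega_C\in\cW_C$ for $C\in\cO$, and a real number $\lambda_\gamma$ for each entry in the table of each $C\in\cF$. Let $d_\cO:=\sum\omega_C$, with traces $\xi_C$. We minimize
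\begin{gather*}
\hat\Psi:=\sum_{C\in\cO}\|\omega_C\|_E^2+\sum_{i\in U\text{ opened}}\chi_i(b_i\cdot d_\cO+o_i)+\sum_{C\in\cF}\hat N_C^2,\\
\hat N_C:=\sum_\gamma\max\big\{\nu_\gamma\lambda_\gamma,-\sqrt{n/\alpha}\,\lambda_\gamma\big\}+L_C\Big(\xi_C-\sum_\gamma\lambda_\gamma\gamma\Big).
\end{gather*}
By \eqref{eq:shift}, Lemma~\ref{le:conf} and sublinearity, $\hat N_C\ge\tilde N_C(\xi_C)$ for all values of the unknowns.

For the coarse problem, we use the following form of the main theorem of Dong, Lee and Ye.

\begin{theorem}[\cite{DLY}]\label{th:DLY}
Consider a linear program $\min\{c^\top x:Tx=h,\ x^-\le x\le x^+\}$ with $m$ variables, where $T$ has full row rank and $\|x^-\|+\|x^+\|\le\Gamma$. Suppose that some feasible point has distance at least $1$ from all bounds. Call two rows of $T$ adjacent if they share a variable, and let a tree decomposition of width $\tau'$ of this graph be given. For $0<\epsilon\le1/2$, a randomized algorithm finds, with probability at least $1/2$, a feasible point whose value is within $\epsilon\|c\|\Gamma$ of the optimum. It uses $m\tau'^2\log^{O(1)}(m\Gamma/\epsilon)$ operations.
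\end{theorem}

\begin{lemma}\label{le:coarse}
Let $c$ be any constant. In $\widetilde O(|\cO|+1)$ operations, and with probability at least $1-(2n\kappa)^{-c}$, one finds values of the unknowns with
\begin{equation}\label{eq:cea}
\hat\Psi\le\Psi(\tilde d)+\Delta^2,\qquad\Delta^2:=8\varepsilon\eta^2+(\delta r/100)^2 .
\end{equation}
\end{lemma}
\begin{proof}
We first exhibit a comparison point. Let the $\omega_C$ be the components of $\tilde d$ in \eqref{eq:split}. For $C\in\cF$, let $\zeta$ attain the minimum in $\varrho_C(\tilde\xi_C)$, and let $\lambda$ represent $\xi:=\tilde\xi_C-\zeta$ as in \eqref{eq:table}. With \eqref{eq:shift},
\begin{align*}
\hat N_C&\le(1+\varepsilon)N_C(\xi)+\varepsilon\sqrt{Q_C(\xi)}+L_C(\zeta)\\
&\le\tilde N_C(\tilde\xi_C)+\varepsilon\Big(\tilde N_C(\tilde\xi_C)+\sqrt{Q_C(\xi)}+\Lambda\sqrt{G_C(\zeta)}\Big)\le\tilde N_C(\tilde\xi_C)+2\varepsilon\eta_C .
\end{align*}
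Squaring and summing gives $\hat\Psi\le\Psi(\tilde d)+8\varepsilon\eta^2$.

Rescale so that $r=1$. At the comparison point, all unknowns, traces and affine functions in $\hat\Psi$ are bounded by some $\Gamma_1=(2n\kappa)^{O(1)}$. This follows from Lemma~\ref{le:eta}(ii) and the bounds on $\Psi(\tilde d)$ and $\|\tilde d\|$ in its proof, from $\alpha^2\|\zeta\|^2\le G_C(\zeta)$, and from $\sum\lambda_\gamma=\|\xi\|_1$.

Next we pass to a linear program. Each $\chi_i$ is a combination, with coefficients in $[0,1/\alpha]$, of $O(1)$ functions of the forms
\[
(-v)_+^2,\qquad(v-\beta)_+^2,\qquad\min_{v'}\big[(v'-\beta)_+^2+2(\beta'-\beta)(v-v')_+\big],
\]
where $0\le\beta\le\beta'\le1$. We make each $v'$ a further unknown, equal to $\min\{v,\beta'\}$ at the comparison point. Every trace gets its own variables, defined by linear equations from the trace and the component $\omega_C$ of its parent. Every maximum, positive part and absolute value gets its own variable, bounded below by two affine functions of earlier variables. This can only increase the objective.

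For a square $y_0^2$ we use a folding construction in the spirit of \cite{BN}. Put $\beta_j:=2^{-j}\Gamma_1$ and introduce variables $y_j\ge|y_{j-1}|-\beta_j$ for $j=1,\dots,J$. If $|y_J|\le\Gamma_2$, then
\[
y_0^2\le\sum_{j=1}^J(2\beta_jy_j+\beta_j^2)+\Gamma_2|y_J| ,
\]
and we replace $y_0^2$ by the right-hand side. If $|y_0|\le\Gamma_1$ and all these constraints are tight, then $|y_j|\le\beta_j$ and the excess is at most $\Gamma_2\beta_J$.

Add slack variables. Each equation then introduces a new variable, so the matrix has full row rank. Setting the unknowns to zero, and every variable with lower bounds to their maximum plus one, gives a point with all slacks at least $1$. Choose $\Gamma_2=(2n\kappa)^{O(1)}$ to exceed by at least $1$ the moduli of all variables at this point and at the comparison point. Confine the slacks to $[0,\Gamma_2]$ and the other variables to $[-\Gamma_2,\Gamma_2]$. The linear objective is at least $\hat\Psi$ on the feasible set. For suitable $J=O(\log(n\kappa))$, its total excess at the comparison point is at most $\frac12(\delta/100)^2$.

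Each cluster in $\cO\cup\cF$ contributes $\widetilde O(1)$ equations. They share variables only with those of its parent, its sibling and its children. Thus Theorem~\ref{th:DLY} applies with $\tau'=\widetilde O(1)$ and $\epsilon=(2n\kappa)^{-O(1)}$. We run it $O(\log(n\kappa))$ times and keep the result with the least value of $\hat\Psi$.
\end{proof}

From such a solution we compute $\hat\eta_C^2:=\hat N_C^2+\varrho_C(\xi_C)^2$ and $\hat\eta^2:=\sum_{C\in\cF}\hat\eta_C^2$.

\begin{lemma}\label{le:ind}
If \eqref{eq:cea} holds, then
\[
\sum_{C\in\cF}(\hat\eta_C-\eta_C)^2\le2\Delta^2\qquad\text{and}\qquad\|d_\cO-\tilde d\|_E\le\Delta+\hat\eta .
\]
\end{lemma}
\begin{proof}
Let $e_C$ attain the minimum in $\tilde N_C(\xi_C)$, and put $d:=d_\cO+\sum_{C\in\cF}e_C$. Since $\hat N_C\ge\tilde N_C(\xi_C)$,
\[
T_1:=\hat\Psi-\Psi(d)=\sum_{C\in\cF}\big(\hat N_C^2-\tilde N_C(\xi_C)^2\big)\ge\sum_{C\in\cF}\big(\hat N_C-\tilde N_C(\xi_C)\big)^2 .
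\]
As $\tilde d$ is stationary, $T_2:=\Psi(d)-\Psi(\tilde d)$ is the sum of the Bregman distances of the terms of $\Psi$. Because $\psi_i$ is convex and nonnegative, the Bregman distance of $\psi_i^2$ between $v$ and $v'$ is at least $(\psi_i(v)-\psi_i(v'))^2$. Therefore
\begin{align*}
T_2&\ge\sum_{C\in\cF}\Big(Q_C(\xi_C-\tilde\xi_C)+\|e_C-\tilde e_C\|_E^2+\sum_{i\in U\cap C}\big(\psi_i(b_i\cdot d+o_i)-\psi_i(b_i\cdot\tilde d+o_i)\big)^2\Big)\\
&\ge\sum_{C\in\cF}\Big(\big(\varrho_C(\xi_C)-\varrho_C(\tilde\xi_C)\big)^2+\big(\tilde N_C(\xi_C)-\tilde N_C(\tilde\xi_C)\big)^2\Big),
\end{align*}
where the second step is the triangle inequality. So the vectors $(\hat\eta_C)$ and $(\eta_C)$ have distance at most $\sqrt{T_1}+\sqrt{T_2}$, and $T_1+T_2\le\Delta^2$. The second claim follows from $\|d-\tilde d\|_E^2\le T_2$ and $\|e_C\|_E\le\hat\eta_C$.
\end{proof}

\begin{algorithm}[ht]
\caption{Estimate by adaptive refinement}\label{alg:afem}
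\begin{algorithmic}
\STATE Let $\cO$ consist of the wide leaves and their ancestors.
\LOOP
\STATE Solve the coarse problem as in Lemma~\ref{le:coarse} and compute the $\hat\eta_C$.
\STATE If $\hat\eta\le\delta r$, return $\hat s:=\hat u-\nabla g(\hat u)$ with $\hat u:=B(z^0+d_\cO)$, in implicit form.
\STATE Add to $\cO$ a smallest set $\mathcal M\subset\cF$ with $\sum_{C\in\mathcal M}\hat\eta_C^2\ge\hat\eta^2/4$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:afem}
If \eqref{eq:cea} holds in every step, then Algorithm~\ref{alg:afem} returns an estimate, represented as in Lemma~\ref{le:elim}(ii), after $\widetilde O(k)$ operations.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:ind}, the vectors $(\hat\eta_C)$ and $(\eta_C)$ have distance at most $0.04\eta+0.02\delta r$.

At termination, this gives $\eta\le2\delta r$ and $\Delta\le\delta r$, so $\|d_\cO-\tilde d\|_E\le2\delta r$. By \eqref{eq:coerc} and \eqref{eq:smooth}, $\|\hat s-s^*\|\le\|\hat u-u^*\|\le R$. Since $d_\cO$ is harmonic on the frontier, Lemma~\ref{le:elim}(ii) applies to $z^0+d_\cO$.

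Now consider a step with $\hat\eta>\delta r$. Then $\hat\eta\le1.04\eta+0.02\hat\eta$, so the distance above is at most $\eta/16$. In particular, $\frac{15}{16}\eta\le\hat\eta\le\frac{17}{16}\eta$. By Lemma~\ref{le:eta}(iii), the part of $(\hat\eta_C)$ belonging to clusters without significant indices has norm at most $\delta r/10+\eta/16\le\hat\eta/2$. The remaining clusters, at most $k$ in number, therefore satisfy the marking criterion. By minimality, $|\mathcal M|\le k$. On the other hand,
\[
\Big(\sum_{C\in\mathcal M}\eta_C^2\Big)^{1/2}\ge\frac{\hat\eta}2-\frac\eta{16}\ge\frac\eta3 .
\]
Let $D_C$ be the number of levels of the subtree of $C$, and put $\Phi:=\sum_{C\in\cF}D_C\eta_C^2$. Then $\eta^2\le\Phi\le D\eta^2$. By Lemma~\ref{le:eta}(i), opening $C$ lowers $\Phi$ by at least $\eta_C^2$. Each step thus multiplies $\Phi$ by at most $1-1/(9D)$.

Since $\eta\ge\delta r/2$ before termination, Lemma~\ref{le:eta}(ii) limits the number of steps to $O(\log^2(n\kappa))$. Initially $|\cO|\le kD$. Hence $|\cO|=\widetilde O(k)$ throughout, and Lemma~\ref{le:coarse} bounds the cost.
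\end{proof}

\subsection{Estimates by thresholding}
Without (A3), we use a form of iterative hard thresholding \cite{BD}.

\begin{lemma}\label{le:iht}
After a single preprocessing step of cost $O(n)$, an estimate, represented as in Lemma~\ref{le:elim}(ii), can be computed deterministically in $O(\kappa^3k\log^2(n\kappa))$ operations per pass.
\end{lemma}
\begin{proof}
For $v\in\R^U$, let $P^v$ be the affine model with the constant components $x_i+v_i$ on $U$ and with $P_i$ elsewhere. Let $s(v)$ be its fixed point. We keep the records of Lemma~\ref{le:elim} for this model too, with $v=0$ between passes. For $v^*:=(u^*-x)_U$ we have $s(v^*)=s^*$ and
\[
\|s(v)-s^*\|^2\le(1-1/\kappa)^2\big(\|v-v^*\|^2+\|(s(v)-s^*)_{U^c}\|^2\big).
\]
Hence $\|(s(v)-s^*)_U\|\le(1-1/\kappa)\|v-v^*\|$.

Suppose first that a number $k'$ with $k\le k'\le2n$ is known. We maintain a set $I\subset U$, a vector $v$ supported on $I$, and a bound $\rho$ with
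\begin{equation}\label{eq:inv}
\sum_{i\in I}(v_i-v_i^*)^2+\sum_{i\in U\setminus I}(s_i^*-t_i)^2\le\rho^2 .
\end{equation}
This implies $\|v-v^*\|\le\rho$. By Lemma~\ref{le:scale}, we may start with $I=\emptyset$ and $\rho=2\kappa r$. While $\rho>\delta r$, we put $\vartheta:=\rho/(4\kappa\sqrt{k'})$ and
\[
I':=\{i\in U:|s_i(v)-t_i|>\vartheta\},\qquad v_i':=P_i(s_i(v))-x_i\quad(i\in I').
\]
For $(I',v')$, each difference in \eqref{eq:inv} is bounded as follows:
\begin{itemize}[nosep]
\item by $|s_i(v)-s_i^*|$ if $i\in I'$;
\item by $|s_i(v)-s_i^*|+\vartheta$ if $i\notin I'$ is significant;
\item by $\alpha r/2$ otherwise.
\end{itemize}
By \eqref{eq:par}, $\sqrt n\alpha r/2\le\vartheta/2$. Hence \eqref{eq:inv} holds for $(I',v')$ with $\rho':=(1-1/(2\kappa))\rho$, and there are $O(\kappa\log(n\kappa))$ steps.

We find $I'$ by descending into the clusters with $S_C>\vartheta^2$. Such a cluster contains a significant index or satisfies $\|(s(v)-s^*)_{U\cap C}\|>\vartheta/2$. So there are at most $65\kappa^2k'$ of them on each level. One step, including the update of the records, costs $O(\kappa^2k'\log n)$.

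At the end, we test whether
\[
\sum_{i\in I}\big(P_i(s_i(v))-x_i-v_i\big)^2+\sum_{i\in U\setminus I}(s_i(v)-t_i)^2\le(2\delta r)^2 ,
\]
obtaining the second sum from $S_{\rm root}$. By \eqref{eq:inv} and the triangle inequality, the test succeeds. Whatever the value of $k'$, success implies $\|s(v)-s^*\|\le2\kappa\delta r\le R$ by Lemma~\ref{le:pert}. We may therefore try $k'=1,2,4,\dots$, abandoning a run when it exceeds the bound on the number of clusters or fails the test.
\end{proof}

\subsection{Complexity of the method}
We can now state the main result.

\begin{theorem}\label{th:main}
Let $\tau$ and $p$ be fixed, and let \textup{(A1)} and \textup{(A2)} hold.
\begin{enumerate}[label=(\roman*)]
\item If \textup{(A3)} holds, there is a randomized algorithm that always returns the exact minimizer of \eqref{eq:min} and whose expected number of operations is $O(n\log^c(n\kappa))$. The constant $c$ depends only on $\tau$ and $p$.
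\item In any case, the exact minimizer can be computed deterministically in $O(\kappa^3n\log^3(n\kappa))$ operations.
\end{enumerate}
Both bounds are uniform in $f$ and in the penalties $\varphi_i$.
\end{theorem}
\begin{proof}
We run Algorithm~\ref{alg:outer}. Given an estimate, we list the indices with $|\hat s_i-t_i|>2R$ by descending into the clusters with $S_C>4R^2$. A cluster without significant indices has $\sqrt{S_C}\le R+\sqrt n\alpha r/2\le2R$. So the search costs $O(k\log n)$, and so does the evaluation of $\hat s_i$ at the wide indices. At most $k$ rows change. Updating the records costs $O(k\log n)$, and updating the tables in case (i) costs $\widetilde O(k)$. The final vector $u^0$ is obtained by one descent through the whole tree. Summing over the passes with Lemma~\ref{le:outer} and using Lemma~\ref{le:iht} proves (ii).

For (i), the tables are built in $\widetilde O(n)$ operations. As long as \eqref{eq:cea} holds, Lemmas~\ref{le:outer} and~\ref{le:afem} bound the total cost, and thus the number of coarse problems, by $\widetilde O(n)$. By Lemma~\ref{le:coarse}, all coarse problems are solved successfully with probability at least $1/2$. We abort a run that exceeds this cost bound. We check every output $u$ by testing $u=P(u-\nabla g(u))$ for the original model, which takes $O(n)$ operations by Lemma~\ref{le:elim}(ii). After an abort or a failed check we restart. The expected number of runs is at most two.
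\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Image deblurring}
Horizontal motion blur acts on each row of an image separately. For a row of $N$ pixels and a blur length $\ell=2h+1$ with $3\le\ell\le N$, it is given by
\begin{equation}\label{eq:blur}
(Ku)_j=\frac1\ell\sum_{1\le i\le N,\ |i-j|\le h}u_i .
\end{equation}
Taking $1\le j\le N$ gives the \emph{square} Toeplitz matrix of \cite{HR2}, where $h=\lfloor NL\rfloor$ for a fixed $L$. Taking $1-h\le j\le N+h$ gives the \emph{full} convolution. Sparse recovery under such blurs is studied in \cite{Fe}.

\begin{corollary}\label{co:blur}
Let $\min\{\ell,N/\ell\}$ be bounded by a constant. Let $K$ be the full convolution \eqref{eq:blur}, or the square matrix with $N\equiv0$ or $1\pmod\ell$. Then, for all data and weights, the exact minimizer of \eqref{eq:l1} can be computed in an expected number of $N(\log N)^{O(1)}$ operations. The same holds with additional box constraints.
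\end{corollary}
\begin{proof}
We use the partial sums $z_i:=u_1+\dots+u_i$, with $z_0=0$. Then
\[
(Bz)_i=z_i-z_{i-1},\qquad\ell(Az)_j=z_{\min\{j+h,N\}}-z_{\max\{j-h-1,0\}} .
\]
These are rows of the incidence matrix of a directed graph, so (A3) holds.

The sets of $\ell+1$ consecutive indices form a path decomposition. A second one has, for each residue $c$, the bag consisting of $N$ and all indices congruent to $0$, $c$ or $c+1$ modulo $\ell$. Hence (A2) holds with $\tau\le\min\{\ell,3\lceil N/\ell\rceil\}$.

The full convolution is injective. A null vector of the square matrix, extended by zero to $\{1-h,\dots,N+h\}$, is the same as an $\ell$-periodic sequence with zero mean that vanishes on $\{1-h,\dots,0\}$ and on $\{N+1,\dots,N+h\}$. A nonzero sequence of this kind exists if and only if these two sets overlap modulo $\ell$. So the square matrix is injective exactly for $N\equiv0,1\pmod\ell$.

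Finally, $\ell K$ is an interval matrix and hence totally unimodular. When it is injective, it has an $N\times N$ submatrix whose inverse has entries in $\{0,\pm1\}$. Since $\|K\|\le1$, condition (A1) holds with $\kappa\le\ell^2N^2$. Theorem~\ref{th:main}(i) applies.
\end{proof}

\begin{remark}
Injectivity is also the standing assumption of \cite{HR2}. The criterion in the proof shows, however, that the test matrix used there, with $N=128$ and $\ell=25$, is singular. Corollary~\ref{co:blur} does not cover singular square matrices. Its conclusion holds for them if a term $N^{-c}\|u\|^2$ with any fixed $c>0$ is added to the objective, because this only appends multiples of the rows of $B$ to $A$.
\end{remark}

\subsection{Deconvolution and nonlinear networks}
Let $K$ be the full convolution with a fixed finite kernel whose transfer function has no zero on the unit circle. Then (A2) holds with $B=I$, and $\kappa$ is bounded by Parseval's identity. Similarly, in spike deconvolution with a fixed stable autoregressive model of any order \cite{FZP}, we have $K=B^{-1}$ for a banded matrix $B$ of bounded condition number, and $A=I$. In both cases, Theorem~\ref{th:main}(ii) gives the exact minimizer of \eqref{eq:l1}, with or without sign constraints, in $O(n\log^3n)$ operations.

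Next consider a simple graph of bounded treewidth on $n$ vertices, with one potential $\pi_j$ fixed to zero, and the problem
\[
\min_\pi\ \sum_{e=(i,j)}\phi_e(\pi_i-\pi_j)-\sum_ih_i\pi_i .
\]
It describes a network of piecewise linear resistors and is dual to a convex quadratic flow problem. Let each $\phi_e$ be convex, continuously differentiable and piecewise quadratic with a bounded number of pieces. Suppose that $\phi_e''\le\kappa_0$ on all edges, and that $\phi_e''\ge1$ on a connected spanning subgraph with indicator $\iota_e$. Then $\phi_e(x)-\iota_ex^2/2$ is a Moreau envelope, that is,
\[
\phi_e(x)=\tfrac12\iota_ex^2+\min_{v_e}\Big(\tfrac12\kappa_0(x-v_e)^2+\varphi_e(v_e)\Big)
\]
with a penalty $\varphi_e$ of the admitted type. In the unknowns $(\pi,v)$, the problem has the form \eqref{eq:min}. Conditions (A1)--(A3) hold with $B=I$ and $\kappa=(n\kappa_0)^{O(1)}$, since the unscaled rows form an incidence matrix with unit columns appended. By Theorem~\ref{th:main}(i), the exact potentials and currents are computed in an expected number of $n\log^{O(1)}(n\kappa_0)$ operations.

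\section{Conclusion}
For injective operators of bounded treewidth that are totally unimodular or well conditioned, exact $\ell_1$-penalized minimization costs as much as one sparse direct solve, up to powers of $\log(n\kappa)$. This answers the cost question raised by \cite{HR2} for injective motion blurs of bounded length or of fixed relative length. The answer comes from a different method, and we claim no bound for the damped iteration of \cite{HR2} itself.

Our bounds count real operations rather than bit operations. The exponent in Theorem~\ref{th:main}(i) grows quickly with $\tau$, so that part is a complexity result and not yet a practical algorithm. It remains open whether the polylogarithmic dependence on $\kappa$ persists without (A3), and whether the result extends to singular operators or to blur lengths of order $\sqrt N$.

\end{document}
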